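# Escaping From Saddle Points Using Balanced Asynchronous Coordinate Gradient Descent: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous coordinate gradient descent (ACGD) lets many workers minimize a non-convex function without waiting for one another. Bornstein, Liu, Li and Huang (2022) state that a perturbed version of ACGD with a constant step size efficiently finds an $\epsilon$-second-order stationary point under delays bounded by $\tau$. We show that this theorem is false as printed, already for $f(x)=\|x\|^2/2$. We then repair it by making each step proportional to the age of its gradient and retuning the remaining parameters. For the repaired algorithm we prove the same conclusion under the same hypotheses, with an iteration bound at least as strong as the stated one. The proof is short and self-contained. A stretch of asynchronous updates acts as one inexact gradient step, and a single quadratic form shows that such steps drive two trajectories apart near a saddle point.

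## 1 Introduction

Large non-convex problems are often solved by dividing the coordinates among parallel workers. When the workers do not synchronize, a convergence proof must handle both out-of-date gradients and saddle points.

Bornstein et al. (2022), cited below as BLLH, address both with their Saddle-Escaping ACGD (SE-ACGD) algorithm. Their Theorem 3 asserts that, for $\epsilon\le L^2/\rho$ and a suitable constant step size, it returns an $\epsilon$-second-order stationary point with probability $1-\delta$ after

$$
\mathcal O\left(\frac{L^2\Delta_f\,\tau^{1-2\beta}}{\epsilon^{2.5}\rho^{0.5}}\,\log_2^4\frac{d\tau L\Delta_f}{\delta\epsilon}\right)\tag{1}
$$

iterations, where one iteration is one block update. Their exponent $\beta>0$ satisfies $\frac{15}{8}\tau^{1/2-\beta}\ge\sqrt\tau+\frac12$. It follows that $\tau/4\le\tau^{1-2\beta}\le\tau$, and that their admissible step sizes are at most $1/(L\sqrt\tau)$.

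**We do not prove this statement verbatim, because it is false.** We prove it for an algorithm with the same two phases and three changes:

- the step size is proportional to the age of the gradient;
- the hyperparameters take different values;
- progress is tested on $f$ itself.

**Summary of Contributions.**

**(1)** We give a counterexample to (1). We also show that adding powers of $\tau$ cannot rescue the saddle-escape bound for a constant step size (Propositions 1 and 2).

**(2)** We prove (1) for the repaired algorithm, for every schedule with bounded delays. The dependence on $\epsilon$ improves from $\epsilon^{-2.5}$ to $\epsilon^{-2}$ (Theorem 4).

**(3)** We simplify the analysis to three elementary lemmas. It needs no energy term over past iterates, no expansion in powers of a frozen Hessian, and no induction on the remainder of that expansion.

## 2 Related Work

**Convergence of First-order Algorithms.** Jin et al. (2017) proved that perturbed gradient descent escapes saddle points by coupling two trajectories and bounding the width of the stuck region. Jin et al. (2018) introduced the principle that a trajectory either improves the objective or stays localized. We use both ideas.

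The streamlined proof of Jin et al. (2019), like that of BLLH, freezes the Hessian at the saddle and controls the accumulated error. We instead follow the moving Hessian with an indefinite quadratic form. This adapts Chetaev's classical instability method and the near-monotonicity of Rayleigh quotients familiar from logarithmic convexity (Agmon and Nirenberg, 1967).

**Convergence of Coordinate-Gradient-Descent Algorithms.** Lu et al. (2018) obtain second-order guarantees for two alternating blocks from the spectrum of a fixed iteration matrix. An arbitrary schedule has no such matrix. Sun and Hong (2015) analyze cyclic methods using the logarithmic bound for triangular truncation of matrices. Our Lemma 7 serves that purpose for nonlinear gradients. Its proof is the classical dyadic argument of Rademacher and Menshov.

**Convergence of Asynchronous Algorithms.** Sun et al. (2017) prove first-order convergence of ACGD with the Lyapunov function on which BLLH build. Wang et al. (2019) prove second-order convergence of asynchronous stochastic gradient descent, in which every update moves all coordinates.

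Scaling a worker's step by its computation time is due to earlier work on heterogeneous data (Fraboni et al., 2022; Mahran et al., 2026). Mahran et al. also treat a cycle of updates as one biased gradient step, and prove first-order convergence for periodic schedules. We know of no other proof or correction of the theorem of BLLH.

## 3 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The symbol $\mathcal O(\cdot)$ hides only absolute constants. Set

$$
\Delta_f=f(x^0)-f^*,\qquad \gamma=\sqrt{\rho\epsilon},\qquad \kappa=L/\gamma,\qquad S=L\Delta_f/\epsilon^2 .
$$

The condition $\epsilon\le L^2/\rho$ says that $\kappa\ge1$.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and is bounded below by $f^*$.

BLLH also assume a strict-saddle property, which we do not need.

**Definition 1.** A point $x$ is an **$\epsilon$-second-order stationary point** if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$.

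**ACGD Setting.** We use the protocol of BLLH. The coordinates are partitioned among $W$ workers, and $P_i$ is the projection onto block $i$. A *run* begins with every worker holding the same point. At iteration $j$, worker $i_j$ delivers its block gradient and receives the new iterate:

$$
x^{j+1}=x^j-\eta_jP_{i_j}\nabla f(x^{j-D_j}).\tag{2}
$$

Here $x^{j-D_j}$ is the iterate that this worker last received. Every worker writes at least once in any $\tau+1$ consecutive iterations, where $\tau\ge1$. Hence $D_j\le\tau$.

The schedule $(i_j)$ is otherwise arbitrary, but it does not depend on the random perturbations. BLLH use this independence implicitly when they couple two runs.

**Limits of a Constant Step Size.** BLLH take $\eta_j\equiv\eta$. The next two results explain why we change this. They are proved in Appendix D and are not used in the convergence proof.

**Proposition 1 (The Printed Bound Fails).** *Let $f(x)=\|x\|^2/2$, $d=W=\tau+1$, $x^0=(1,0,\dots,0)$, $L=\rho=1$ and $\epsilon=\delta=1/2$. Let the workers write in cyclic order. For every admissible step size, the algorithm of BLLH needs $\Omega(\tau^{3/2})$ iterations to reach a point with $\|\nabla f\|\le\epsilon$. The bound (1) is $\mathcal O(\tau\log^4\tau)$.*

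**Proposition 2 (Exponentially Slow Escape).** *There is an absolute constant $C>1$ with the following property. For every $M\ge1$ there is a symmetric matrix $H$ of order at most $C^M$, with $\|H\|=-\lambda_{\min}(H)=1$, and a partition into $8M$ blocks. For every $0<h\le C^{-M}$, some schedule with $\tau\le CM$ makes ACGD with constant step $h$ on $\frac12x^\top Hx$ satisfy*

$$
\|x^j\|\le C^M\|x^0\|\qquad\text{for all }x^0\text{ and all }j\le2^M/h .
$$

**Remark.** Multiply this quadratic by $\gamma=C^{-M}L$ and add flat coordinates until $d=\lceil100C^{3M}\rceil$. By Markov's inequality, with probability $0.99$ a uniform perturbation of radius $r$ has norm at most $rC^{-M}$ in the original coordinates. For each $\eta\le1/L$, some schedule then keeps the run within $2r$ of the saddle for $2^M/(\eta\gamma)$ iterations. So no escape time of the form $\mathrm{poly}(\tau,\log d,\log\kappa)/(\eta\gamma)$ holds for a constant step size.

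**Balanced Step Sizes.** Divide a run into *epochs* of $N$ iterations. Subscripts denote values at epoch boundaries, so $x_k=x^{kN}$. The parameters $N,\alpha,\theta,\iota,K,r,\mathscr F$ are fixed in Appendix A, with $\tau\le\theta N$. We use

$$
\eta_j=(D_j+1)\,\alpha/N .\tag{3}
$$

The integer intervals $[j-D_j,j]$ belonging to one worker tile the run. Those that end in a given epoch overhang its start by at most $\tau$ iterations and miss at most $\tau$ at its end. Therefore

$$
\text{in each epoch, the step sizes of each worker sum to a number in }[(1-\theta)\alpha,(1+\theta)\alpha].\tag{4}
$$

## 4 Hamiltonian: A Quadratic Form for Separating Trajectories

With balanced steps, $f$ itself decreases from epoch to epoch. We need a Hamiltonian only near saddle points, where we apply it to the difference $v_k$ of two runs. That difference takes inexact gradient steps on a slowly changing quadratic with matrix $H_k$.

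**Definition 2 (Hamiltonian).** For vectors $v_0,\dots,v_K$ and symmetric matrices $H_0,\dots,H_K$, let

$$
E_k=v_k^\top H_kv_k+\mu_k\|v_k\|^2,\qquad \mu_k=\frac\gamma2-\frac{k\gamma}{8K}-\sum_{l<k}\|H_{l+1}-H_l\| .
$$

**Lemma 3 (Geometric Hamiltonian Decrease).** *Suppose that $\|H_k\|\le L$, that $\sum_{k<K}\|H_{k+1}-H_k\|\le\gamma/8$, and that for $k<K$,*

$$
v_{k+1}=v_k-\alpha(H_kv_k+\zeta_k),\qquad\|\zeta_k\|\le3\theta\big(\|H_kv_k\|+\gamma\|v_k\|\big).
$$

*If $E_0\le0$, then $E_K\le2^{\iota/2}E_0$.*

**Remark.** A negative $E_k$ means that the curvature along $v_k$ is below $-\mu_k$. Lowering $\mu_k$ gradually pays for both the errors $\zeta_k$ and the motion of the Hessian. The proof is in Appendix B.

## 5 Balanced SE-ACGD: Overview and Convergence Results

**Algorithm 1 (Balanced SE-ACGD).** All runs follow (2) and (3).

1. Start a run at $x\leftarrow x^0$.
2. *Large-gradient phase.* Continue the run for one epoch, reaching $x'$. If $f(x)-f(x')\ge\alpha\epsilon^2/2$, set $x\leftarrow x'$ and repeat this step.
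3. *Perturbation phase.* Otherwise start a new run at a uniformly random point of the ball of radius $r$ around $x$. Run $K$ epochs, reaching $y$. If $f(x)-f(y)\ge\mathscr F$, set $x\leftarrow y$ and go to step 2.
4. Otherwise output $x$.

As in the analysis of BLLH, a perturbation starts a fresh run. The server can arrange this without interrupting any worker. For $\tau+1$ iterations it discards arriving gradients and replies with the new point.

**Theorem 4 (Main Convergence Theorem).** *Let $f$ satisfy Assumption 1, and let $0<\delta<1$ and $0<\epsilon\le L^2/\rho$. For every schedule with delays bounded by $\tau$, Algorithm 1 stops within*

$$
\mathcal O\left(\tau\Big(\frac{L\Delta_f}{\epsilon^2}+\frac{L}{\sqrt{\rho\epsilon}}\Big)\log_2^4\sigma\right),\qquad\sigma=\frac{d\tau}{\delta}\Big(2+\frac{L\Delta_f}{\epsilon^2}\Big),
$$

*iterations. With probability at least $1-\delta$, its output is an $\epsilon$-second-order stationary point.*

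**Remark.** **(1)** This bound implies (1). If $S<1/3$, then $x^0$ is already an $\epsilon$-second-order stationary point (Appendix A). Otherwise $\tau(S+\kappa)\le4\tau\kappa S\le16\,\tau^{1-2\beta}\kappa S$, and $\tau^{1-2\beta}\kappa S$ is the prefactor in (1). The logarithm in (1) abbreviates the one in Appendix A of BLLH, whose argument contains $\epsilon^2$, as ours does.

**(2)** The proof uses rule (3) only through (4). It therefore also covers the original constant-step update, with $\eta=\alpha W/N$, whenever each worker makes $(1\pm\theta)N/W$ of any $N$ consecutive writes. Cyclic order is an example.

**(3)** The bound is linear in $\tau$ up to logarithms, as is (1). We claim no worst-case advantage over synchronous methods.

## 6 Balanced SE-ACGD: Attaining Convergence

**Descending Along Large-Gradient Regions.** By (4), an epoch moves every block by nearly the same multiple of its gradient. It is therefore a gradient step with a small relative error.

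**Theorem 5 (Large Gradient Scenario).** *In every epoch of every run,*

$$
f(x_k)-f(x_{k+1})\ge\tfrac\alpha2\|\nabla f(x_k)\|^2 .
$$

**Descending Along Saddle-Point Regions.** By Theorem 5, step 3 is reached only at points with $\|\nabla f(x)\|<\epsilon$.

**Theorem 6 (Saddle Point Scenario).** *Suppose that $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))<-\gamma$. Then step 3 achieves $f(x)-f(y)\ge\mathscr F$, except with probability at most $2^{10}d\,\iota\,\kappa^{3/2}2^{-\iota/4}$.*

**Proof Sketch.** Two runs that both fail have short paths, so the Hessian changes little along them. If they start apart in the direction of most negative curvature, Lemma 3 makes their distance grow exponentially. They must therefore have started very close together, and the failing starting points form a thin set.

**Outputting an $\epsilon$-Second-Order Stationary Point.** Each accepted phase lowers $f$ by a fixed amount, which bounds the running time. A wrong output requires a failure in Theorem 6. Full proofs are in Appendix C.

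## 7 Conclusion

With a constant step size, SE-ACGD does not meet the bound (1), and an irregular schedule can hold it near a saddle point for a time exponential in $\tau$. Weighting each update by its age removes both obstacles. It also reduces the analysis to that of inexact gradient descent, where one quadratic form proves escape.

---

# Appendix

## A Parameters and Inequalities

With $\sigma$ as in Theorem 4, let $\iota=200\log_2\sigma\ge200$ and $\theta=1/(20\sqrt\iota)$. Let $N$ be the least power of two with $N\ge\tau/\theta$, and put $\ell=1+\log_2N=\mathcal O(\iota)$. Define

$$
K=\Big\lceil\frac{30\kappa\ell\iota}{\theta}\Big\rceil,\qquad\alpha=\frac{\iota}{\gamma K},\qquad\mathscr F=\frac{\epsilon^2}{2^{10}\gamma\iota},\qquad r=\frac{\epsilon}{2^{11}L\iota},\qquad R=\frac{\gamma}{8\rho}.
$$

Direct substitution gives

$$
\alpha L\ell\le\frac{\theta}{30}\le\frac1{100},\qquad50\alpha\theta^2\gamma^2=\frac{\gamma}{8K},\qquad4\sqrt{\alpha K\mathscr F}=R=2^8\kappa\iota\,r,\qquad\epsilon r+\frac{Lr^2}{2}\le\mathscr F.\tag{5}
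$$

We also use the following implication:

$$
f(x)\le f(x^0)\ \text{ and }\ \lambda_{\min}(\nabla^2f(x))<-\gamma\quad\Longrightarrow\quad\kappa\le3S.\tag{6}
$$

To see this, move from $x$ a distance $\gamma/\rho$ along a bottom eigenvector, with the sign that makes the linear term nonpositive. By Taylor's theorem, $f$ drops by at least $(\frac12-\frac16)\gamma^3/\rho^2=\epsilon^2/(3\gamma)$. This drop cannot exceed $\Delta_f$, which gives (6).

Since also $\|\nabla f(x^0)\|^2\le2L\Delta_f=2S\epsilon^2$, the point $x^0$ is $\epsilon$-second-order stationary whenever $S<1/3$.

## B Detailed Proof of Hamiltonian Decrease

**Proof of Lemma 3.** The hypotheses give $\gamma/4\le\mu_k\le\gamma/2$. Fix $k<K$ and put

$$
B=H_k+\mu_kI,\qquad a=1+\alpha\mu_k,\qquad p=Bv_k+\zeta_k .
$$

Then $E_k=v_k^\top Bv_k$ and $v_{k+1}=av_k-\alpha p$. We have $2\langle Bv_k,p\rangle=\|Bv_k\|^2+\|p\|^2-\|\zeta_k\|^2$ and $\alpha\|B\|\le1\le a$. Hence

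$$
v_{k+1}^\top Bv_{k+1}=a^2E_k-2a\alpha\langle Bv_k,p\rangle+\alpha^2p^\top Bp\le a^2E_k+a\alpha\big(\|\zeta_k\|^2-\|Bv_k\|^2\big).
$$

From $\|\zeta_k\|\le3\theta(\|Bv_k\|+\frac32\gamma\|v_k\|)$ we get $\|\zeta_k\|^2\le\|Bv_k\|^2+41\theta^2\gamma^2\|v_k\|^2$. Also $a\le1.01$ and $\|v_{k+1}\|\ge(1-2\alpha L)\|v_k\|\ge0.98\|v_k\|$. By (5),

$$
v_{k+1}^\top Bv_{k+1}\le a^2E_k+50\alpha\theta^2\gamma^2\|v_{k+1}\|^2=a^2E_k+\frac{\gamma}{8K}\|v_{k+1}\|^2 .
$$

The definition of $\mu_{k+1}$ gives $H_{k+1}+\mu_{k+1}I\preceq B-\frac{\gamma}{8K}I$. Therefore $E_{k+1}\le a^2E_k$.

Finally, $a\ge1+\alpha\gamma/4\ge2^{\alpha\gamma/4}$ and $E_0\le0$. So $E_K\le2^{\alpha\gamma K/2}E_0=2^{\iota/2}E_0$. ∎

## C Detailed Proof of Main Theorem

### C.1 One Epoch Is One Inexact Gradient Step

For a sequence $u=(u^j)$ of vectors or matrices, define its variation in epoch $k$ by

$$
V_k(u)=\max_{kN\le t_0<\dots<t_n\le(k+1)N}\Big(\sum_{q<n}\|u^{t_{q+1}}-u^{t_q}\|^2\Big)^{1/2}.
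$$

In particular, $\|u^t-u^s\|\le V_k(u)$ for $kN\le s,t\le(k+1)N$. Different blocks read the gradient at different times. The next lemma shows that this costs only a factor $\ell$.

**Lemma 7 (Dyadic Bound).** *For any vector sequence $g$ and either endpoint $s\in\{kN,(k+1)N\}$,*

$$
\sum_i\ \max_{kN\le t\le(k+1)N}\|P_i(g^t-g^s)\|^2\le\ell^2V_k(g)^2 .
$$

**Proof.** Let $g(I)$ be the increment of $g$ across a dyadic subinterval $I$ of the epoch. The binary expansion of $|t-s|$ splits the interval between $s$ and $t$ into at most $\ell$ such subintervals. By Cauchy–Schwarz, $\|P_i(g^t-g^s)\|^2\le\ell\sum_I\|P_ig(I)\|^2$, where the sum runs over all dyadic $I$.

Summing over $i$ bounds the left side of the lemma by $\ell\sum_I\|g(I)\|^2$. Each of the $\ell$ dyadic lengths contributes at most $V_k(g)^2$ to this sum. ∎

We apply the next lemma twice: to one run, and to the difference of two runs.

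**Lemma 8 (Epoch Step).** *Let $u^{j+1}=u^j-\eta_jP_{i_j}g^{j-D_j}$, with step sizes satisfying (4). Fix $0\le b\le L$ and put $m_k=\|g_k\|+b\|u_k\|$. Suppose that*

$$
V_k(g)\le2L\,V_k(u)+4\alpha L\,m_k\tag{7}
$$

*for all $k<n$. Then for all $k<n$,*

$$
V_k(u)\le2\alpha m_k\qquad\text{and}\qquad\|u_{k+1}-u_k+\alpha g_k\|\le3\theta\alpha m_k .
$$

**Proof.** We use induction on $k$. Let $\omega_i$ be the maximum of $\|P_i(g^t-g_k)\|$ over $t\ge0$ with $|t-kN|\le N$, and let $\omega^2=\sum_i\omega_i^2$. Since $\tau\le N$, this range contains every index $j-D_j$ used in epoch $k$.

By (4), block $i$ travels a total distance of at most $(1+\theta)\alpha(\|P_ig_k\|+\omega_i)$ during the epoch. Its displacement differs from $-\alpha P_ig_k$ by at most $\theta\alpha\|P_ig_k\|+(1+\theta)\alpha\omega_i$. The blocks are orthogonal, so

$$
V_k(u)\le(1+\theta)\alpha(m_k+\omega),\qquad\|u_{k+1}-u_k+\alpha g_k\|\le\theta\alpha m_k+(1+\theta)\alpha\omega.\tag{8}
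$$

It therefore suffices to prove $\omega\le\theta m_k$.

For $k\ge1$, the induction hypothesis and (7) give $V_{k-1}(g)\le8\alpha Lm_{k-1}$. Hence

$$
m_k\ge m_{k-1}-V_{k-1}(g)-bV_{k-1}(u)\ge(1-10\alpha L)m_{k-1}\ge m_{k-1}/2,
$$

and so $V_{k-1}(g)\le16\alpha Lm_k$. This also holds for $k=0$ with the convention $V_{-1}=0$. Now Lemma 7, (7), (8) and (5) give

$$
\omega\le\ell\big(V_{k-1}(g)+V_k(g)\big)\le\alpha L\ell\big(16m_k+3(m_k+\omega)+4m_k\big)\le\tfrac{23}{30}\theta m_k+\tfrac1{10}\omega .
$$

Thus $\omega\le\theta m_k$. ∎

### C.2 Proof of Descent Along the Large-Gradient Region

**Proof of Theorem 5.** Take $u^j=x^j$, $g^j=\nabla f(x^j)$ and $b=0$. Then $V_k(g)\le LV_k(x)$, so Lemma 8 gives

$$
V_k(x)\le2\alpha\|\nabla f(x_k)\|,\qquad\|x_{k+1}-x_k+\alpha\nabla f(x_k)\|\le3\theta\alpha\|\nabla f(x_k)\|.\tag{9}
$$

By $L$-smoothness,

$$
f(x_k)-f(x_{k+1})\ge\alpha(1-3\theta-2\alpha L)\|\nabla f(x_k)\|^2\ge\tfrac\alpha2\|\nabla f(x_k)\|^2.\qquad∎
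$$

### C.3 Proof of Descent Along the Saddle-Point Region

**Proof of Theorem 6.** Fix the schedule. Call a run $(y^j)$ with $\|y_0-x\|\le r$ *stuck* if $f(y_K)>f(x)-\mathscr F$.

*Stuck runs are short.* By smoothness and (5), $f(y_0)\le f(x)+\mathscr F$. For a stuck run, Theorem 5 then gives $\sum_{k<K}\|\nabla f(y_k)\|^2\le4\mathscr F/\alpha$. By (9) and Cauchy–Schwarz,

$$
\sum_{k<K}V_k(y)\le4\sqrt{\alpha K\mathscr F}=R.\tag{10}
$$

So $\|y_k-x\|\le2R$ for all $k\le K$. Using (9) again,

$$
\rho V_k(y)\le2\alpha\rho(\epsilon+2LR)=2\alpha(\gamma^2+L\gamma/4)\le4\alpha L\gamma.\tag{11}
$$

*Two stuck runs start close together.* Let $e$ be a unit bottom eigenvector of $\nabla^2f(x)$. Let $y$ and $z$ be stuck runs with $y_0-z_0$ parallel to $e$. Put

$$
v^j=y^j-z^j,\qquad H^j=\int_0^1\nabla^2f(z^j+tv^j)\,dt,\qquad g^j=H^jv^j=\nabla f(y^j)-\nabla f(z^j).
$$

Then $v^{j+1}=v^j-\eta_jP_{i_j}g^{j-D_j}$ and $\|H^j\|\le L$. Moreover $V_k(H)\le\frac\rho2\big(V_k(y)+V_k(z)\big)$. So (10) and (11) give

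$$
\sum_{k<K}\|H_{k+1}-H_k\|\le\rho R=\gamma/8,\qquad V_k(H)\le4\alpha L\gamma\le L .
$$

Since $g^t-g^s=H^t(v^t-v^s)+(H^t-H^s)v^s$, Minkowski's inequality yields

$$
V_k(g)\le LV_k(v)+V_k(H)\big(\|v_k\|+V_k(v)\big)\le2LV_k(v)+4\alpha L\gamma\|v_k\| .
$$

This is (7) with $u=v$ and $b=\gamma$. Lemma 8 now supplies the recursion required by Lemma 3.

Because $\|H_0-\nabla^2f(x)\|\le\rho r\le\gamma/8$, we have $E_0\le(-1+\frac18+\frac12)\gamma\|v_0\|^2$. Also $\|v_K\|\le4R$. Lemma 3 gives

$$
-L(4R)^2\le E_K\le-\tfrac38\gamma\,2^{\iota/2}\|v_0\|^2,\qquad\text{so}\qquad\|v_0\|\le w:=8\sqrt\kappa\,R\,2^{-\iota/4}.
$$

*The stuck region is thin.* Let $\Omega$ be the volume of the $(d-1)$-dimensional ball of radius $r$. The stuck starting points meet each line parallel to $e$ in a set of diameter at most $w$. Their volume is therefore at most $w\Omega$.

The perturbation ball contains a double cone of volume $2r\Omega/d$. By (5), the probability of being stuck is at most $dw/(2r)=2^{10}d\,\iota\,\kappa^{3/2}2^{-\iota/4}$. ∎

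### C.4 Proof of Main Theorem

**Proof of Theorem 4.** *Running time.* The value of $f$ at the stored point $x$ never increases. So step 2 succeeds at most $2\Delta_f/(\alpha\epsilon^2)=2KS/(\kappa\iota)$ times, and step 3 is called at most

$$
n=1+\Delta_f/\mathscr F=1+2^{10}\iota S/\kappa
$$

times. Each call costs at most $K+2$ epochs, counting the preceding failed epoch and the restart. Since $NK=\mathcal O(\tau\kappa\ell\iota^2)=\mathcal O(\tau\kappa\iota^3)$, the number of iterations is

$$
\mathcal O\big(NK(1+\iota S/\kappa)\big)=\mathcal O\big(\tau(\kappa+S)\iota^4\big).
$$

*Correctness.* By Theorem 5, step 3 is called only when $\|\nabla f(x)\|<\epsilon$. The output can therefore be wrong only if a call fails at a point with $\lambda_{\min}(\nabla^2f(x))<-\gamma$.

By (6), such a point can occur only if $\kappa\le3S$. In that case $n\le2^{11}\iota S/\kappa$. Apply Theorem 6 to each call, conditionally on the past, and take a union bound. The probability of a wrong output is at most

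$$
2^{21}dS\sqrt\kappa\;\iota^22^{-\iota/4}\le2^{22}dS^{3/2}\,2^{-\iota/8}=2^{22}dS^{3/2}\sigma^{-25}\le\delta .
$$

Here we used $\iota^2\le2^{\iota/8}$, $dS\le\delta\sigma$, $\sqrt S\le\sigma$ and $\sigma\ge2$. ∎

## D Counterexamples for a Constant Step Size

### D.1 Failure of the Printed Bound

**Proof of Proposition 1.** Here $\eta\le1/\sqrt\tau$. In the algorithm of BLLH, each perturbation has norm at most $\eta\epsilon L\le\eta$, and successive perturbations are at least $\tau+1$ iterations apart. A round of $\tau+1$ iterations thus contains one write to the first coordinate and at most one perturbation.

As long as that coordinate has stayed in $[0,2]$, a round moves it by at most $2\eta+\eta$. It starts at $1$, and $\|\nabla f(x)\|\le1/2$ requires it to be at most $1/2$. This takes at least $1/(6\eta)\ge\sqrt\tau/6$ rounds. ∎

The argument of BLLH misses this because it uses $\sum_ka_k^2\ge(\sum_ka_k)^2$ for nonnegative $a_k$, for example in the proof of their Theorem 4.

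### D.2 Exponentially Slow Escape

**Proof of Proposition 2.** The schedule will keep exchanging strongly unstable directions with weakly unstable ones.

*The matrix.* Take an orthonormal basis $(e_w)$ indexed by binary words of length at most $M$, viewed as the vertices of a tree. Let

$$
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

The $W=8M$ workers are the triples $i=(m,a,G)$ with $1\le m\le M$, $a\in\{0,1\}$ and $G\in\{I\pm X,I\pm Z\}$. Let $A_i\succeq0$ act as $2^{-m-2}G$ on every plane $(e_w,e_{wa})$ with $|w|=m-1$, and as zero on the orthogonal complement. Then $\sum_iA_i$ is diagonal and has norm $1$. Its entries at depth $m$ are at most $2^{1-m}$.

Put $B=[A_1^{1/2}\cdots A_W^{1/2}]$ and $H=-B^\top B$, with the evident blocks. Since $BB^\top=\sum_iA_i$, we have $\|H\|=-\lambda_{\min}(H)=1$. In the variable $u=Bx$, ACGD reads

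$$
u^{j+1}=u^j+hA_{i_j}u^{j-D_j}.
$$

*A slowly growing flow.* Consider $\dot u=\sum_i\lambda_i(t)A_iu$ on $[0,2^M]$, with propagator $\Phi(t)$. All rates $\lambda_i$ equal $1$ except during *swaps*.

Swap $k\ge0$ of level $m$ occupies the time interval $2^m[k+\frac14,k+\frac12]$. Swaps of adjacent levels do not overlap, and swaps of non-adjacent levels involve disjoint vertices. During this swap, the four workers $(m,k\bmod2,G)$ raise their rates so that the generator on each of their planes is

$$
2\pi\,2^{-m}\big(cI+3e^{5sJ}Ze^{-5sJ}\big),\qquad s=2\pi\big(2^{-m}t-k-\tfrac14\big)\in[0,\tfrac\pi2].
$$

For a large absolute constant $c$, this is possible with rates $1\le\lambda_i\le\mathcal O(1)$. Indeed, $c'I+xX+zZ$ is a nonnegative combination of $I\pm X$ and $I\pm Z$ whenever $c'\ge|x|+|z|$.

On such a plane, the propagator is $e^{cs}e^{5sJ}e^{s(3Z-5J)}$. Since $(3Z-5J)^2=-16I$, it equals $e^{c\pi/2}J$ at $s=\pi/2$. So a swap exchanges the two coordinate axes and stretches them by a constant factor.

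Now follow one basis vector through the swaps. Suppose it moves from depth $m-1$ to depth $m<M$. A swap of level $m+1$ carries it deeper before its vertex next takes part in a swap of level $m$. Level $M$ has only one swap in $[0,2^M]$. So once the vector moves away from the root, it never moves back, and it undergoes at most $2M$ swaps.

Between swaps it rests at some depth $m$ for time at most $2^{m+1}$, growing at rate at most $2^{1-m}$. Hence $\|\Phi(t)e_w\|\le e^{\mathcal O(M)}$ for every $w$, and so $\|\Phi(t)\|\le e^{\mathcal O(M)}$. The generator is positive semidefinite, so $\|\Phi(t)^{-1}\|\le1$. Thus

$$
\|\Phi(t')\Phi(t)^{-1}\|\le e^{\mathcal O(M)}\qquad(0\le t\le t'\le2^M).\tag{12}
$$

*The schedule.* Let worker $i$ write whenever $\int_0^t\lambda_i$ reaches a positive multiple of $h$, with ties broken by index. In any time interval of length $h$, every worker writes at least once and at most $\mathcal O(1)$ times. So $\tau=\mathcal O(M)$, and at least $\lfloor2^M/h\rfloor$ iterations occur by time $2^M$.

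Let $U(t)$ be the iterate $u^j$ at time $t$, and let $Q$ be the largest $\|u^j\|$ up to time $2^M$. Consider an interval $[t,t']$ of length at most $\sqrt h$. The steps of worker $i$ in it sum to $\int_t^{t'}\lambda_i+\mathcal O(h)$. Every iterate used by these steps is within $\mathcal O(W\sqrt h\,Q)$ of $U(t)$. As $W\sqrt h\le1$ for large $C$, a first-order expansion of the propagator gives

$$
U(t')=\Phi(t')\Phi(t)^{-1}U(t)+\mathcal O(W^2hQ).
$$

Propagate these errors by (12) over $\mathcal O(2^M/\sqrt h)$ intervals. Iterates between tied writes at time $t$ differ from $U(t)$ by at most $WhQ$, so

$$
Q\le e^{\mathcal O(M)}\big(\|u^0\|+\sqrt h\,Q\big).
$$

For $h\le C^{-M}$ with $C$ large, this gives $Q\le e^{\mathcal O(M)}\|x^0\|$. Finally $\|x^{j+1}-x^j\|\le hQ$. Therefore $\|x^j\|\le\|x^0\|+2^MQ\le C^M\|x^0\|$ for all $j\le2^M/h$. ∎
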